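# Finding Good Proofs for Query Answers Is NP-Complete for Horn DL-Lite and PSpace-Complete from EL to Horn-ALCHI

Claude

*Autonomous unpublished manuscript*

**Abstract.** An answer to an ontology-mediated conjunctive query can be explained by a proof. For DL-Lite$_R$, Alrabbaa, Borgwardt, Koopmann and Kovtunova showed that deciding the existence of a proof within a given size or tree size is NP-complete, in each of two calculi. We extend this theorem to a dichotomy in combined complexity, for ontologies in normal form and bounds written in binary. For both calculi and both measures, the problem stays NP-complete up to Horn DL-Lite. It is PSpace-complete for every fragment of Horn-$\mathcal{ALCHI}$ that contains either $\mathcal{EL}$ or the extension of DL-Lite$_R$ by axioms $\exists R.A\sqsubseteq A'$. For $\mathcal{EL}$, hardness holds already for instance queries over a single fact, and we also study approximation for instance queries. Our lower bounds show that two tractability claims from the literature fail unless P = NP.

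## 1 Introduction

Proofs are an established way of explaining query answers over description logic (DL) ontologies [5, 6]. A framework for measuring the quality of proofs was developed for axiom entailment in [3, 4]. Alrabbaa et al. [1] adapted it to conjunctive queries (CQs) by means of two *derivers*: $\mathfrak D_{cq}$, which transforms whole queries, and $\mathfrak D_{sk}$, which derives single atoms over Skolem terms. They proved that, for DL-Lite$_R$, deciding the existence of a proof of bounded *size* or *tree size* is NP-complete for both derivers [1, Theorem 9].

The strongest later results that we know of are in [2], which adds the measure *domain size* and considers DLs up to Horn-$\mathcal{ALCHOI}$. For $\mathfrak D_{sk}$ and that logic, it gives upper bounds of ExpTime for size, NExpTime for domain size, and PSpace for tree size [2, Theorems 13 and 14]. Its lower bounds for $\mathfrak D_{sk}$ do not exceed NP.

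Here, we determine how far the NP-completeness theorem extends, and what replaces it beyond that point. As in [2], ontologies are in normal form and the bound is given in binary. The complexity turns out to be independent of the deriver and the measure.

- Adding conjunctions and axioms $A\sqsubseteq\exists R.A'$ to DL-Lite$_R$ preserves NP-completeness.
- Adding axioms $\exists R.A\sqsubseteq A'$ makes the problem PSpace-hard. It is also PSpace-hard for instance queries in $\mathcal{EL}$, although these can be answered in polynomial time.
- Polynomial space suffices for all of Horn-$\mathcal{ALCHI}$. For $\mathfrak D_{sk}$ we can add nominals, with equalities used to replace terms by constants. This lowers the ExpTime and NExpTime bounds of [2] to PSpace.

The derivers and measures do differ in approximability. For instance queries in $\mathcal{EL}$, tree size in $\mathfrak D_{sk}$ can be approximated arbitrarily well, while in all other cases even an almost exponential gap is PSpace-hard to detect.

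Our results also correct two earlier statements on tree size in $\mathfrak D_{sk}$. The problem was claimed to be tractable for tree-shaped queries in DL-Lite$_R$ ([1, Theorem 10], [2, Theorem 8]) and for instance queries in $\mathcal{EL}$ [2, Theorem 10]. We show that these cases are NP-complete and PSpace-complete, respectively. Full proofs are in the appendix.

## 2 Preliminaries

**Proofs.** A *proof* is a finite acyclic hypergraph whose vertices are labeled by sentences. Each hyperedge, or *inference*, leads from a tuple of premises to a conclusion. Each vertex is the conclusion of at most one inference, the remaining vertices (*leaves*) carry sentences of the knowledge base, and the unique sink carries the goal. The *size* $\mathfrak m_s$ is the number of vertices. The *tree size* $\mathfrak m_t$ is the size of the tree unraveling: a leaf has tree size 1, and a conclusion has tree size 1 plus the sum of the tree sizes of its premises.

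**DLs and Existential Rules.** Let $A,A_1,A_2$ be concept names, $R,S$ role names or their inverses, $B$ a concept name or a concept $\exists R$, and $a$ a constant. We consider axioms of the following types.

| Type | Axioms |
|---|---|
| (i) | $B\sqsubseteq A$, $\quad B\sqsubseteq\exists R$, $\quad R\sqsubseteq S$ |
| (ii) | $B\sqsubseteq\exists R.A$ |
| (iii) | $A_1\sqcap A_2\sqsubseteq A$ |
| (iv) | $\exists R.A_1\sqsubseteq A$ |
| (v) | $A\sqsubseteq\{a\}$ |

Axioms are read as existential rules in the usual way. In particular, $A_1\sqsubseteq\forall R.A$ is the same rule as $\exists R^-.A_1\sqsubseteq A$, and (v) is $A(x)\to x=a$. Following [2], we assume consistency and omit $\bot$.

We identify a logic with the set of axioms that it admits:

- DL-Lite$_R$ has type (i), DL-Lite$_{horn}$ has (i)–(iii), and DL-Lite$_R^+$ has (i) and (iv).
- Horn-$\mathcal{ALCHI}$ has (i)–(iv), and Horn-$\mathcal{ALCHOI}$ has (i)–(v).
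- $\mathcal{EL}$ has $A_1\sqsubseteq A$ and (ii)–(iv), where $B$ is a concept name and $R$ a role name.

A *knowledge base* (KB) $\mathcal K=\mathcal T\cup\mathcal A$ consists of a finite set $\mathcal T$ of axioms and a finite set $\mathcal A$ of facts. We write $|\mathcal T|$ and $|\mathcal K|$ for the lengths of their encodings. Type (v) is excluded unless we say otherwise.

*Skolemization* replaces the existential variable of an axiom $\rho$ by $f_\rho(x)$, where $x$ is the variable shared by body and head. The ground terms form a forest whose roots are the constants and in which $f(t)$ is a *child* of $t$. We write $t\preceq u$ if $t$ is a subterm of $u$. A *trigger* is an axiom together with ground terms for the variables shared by its body and head.

**Conjunctive Queries.** We substitute the answer into the query, so the goal is a Boolean CQ $\mathbf q$ with $\mathcal K\models\mathbf q$. CQs are sets of atoms, up to renaming of variables. An *instance query* (IQ) has the form $A(a)$. A CQ is *tree-shaped* if its Gaifman graph is a tree.

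## 3 Derivation Structures and Their Normal Forms

We recall the derivers of [1] and describe the shape of their optimal proofs.

### 3.1 The CQ Deriver

The deriver $\mathfrak D_{cq}$ has four inference schemas.

- **(MP)** Given a CQ and a rule whose body matches into it, remove any of the matched atoms and add any atoms of the instantiated head, with fresh existential variables.
- **(C)** Given two CQs, derive their union after renaming their variables apart.
- **(T)** Without premises, derive a rule $\phi(\vec x,\vec y)\to\exists\vec x.\,\phi(\vec x,\vec y)$.
- **(E)** Derive $\phi$ from $\sigma(\phi)$, where $\sigma$ replaces some variables by constants.

A *run* from a CQ $\phi$ is a sequence of (MP) steps with axioms of $\mathcal T$ that starts with $\phi$, removes nothing, and always adds the whole head. Its *result* is the last CQ. The run *yields* $\psi$ if $\psi$ is a subset of the result and every atom of $\phi\setminus\psi$ is matched in some step.

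**Definition 1 (Plan).** A *plan* for $\mathbf q$ has one of the following forms, where $F,F'\subseteq\mathcal A$ and $F\neq\emptyset$.

- (P1) A run from $F$ whose result contains a homomorphic image of $\mathbf q$. Put $c=2|F|+1$.
- (P2) A run from $F$ that yields $\sigma(\mathbf q)$, where $\sigma$ replaces some variables by constants. Put $c=2|F|-1$ if $\sigma$ is empty, and $c=2|F|$ otherwise.
- (P3) Only for $\mathfrak m_s$: a run from $F$ that yields some $\phi$, followed by a run from $\phi\cup\phi'\cup F'$ that yields $\mathbf q$. Here $\phi'$ is a copy of $\phi$ with fresh variables. Put $c=2|F|+2|F'|$.

If the plan has $d$ steps and uses $r$ distinct axioms, its *cost* is $c+d+r$ for $\mathfrak m_s$ and $c+2d$ for $\mathfrak m_t$.

Each variable of a plan *denotes* a ground term. Constants denote themselves. A variable created by applying $\rho$ to something that denotes $t$ denotes $f_\rho(t)$, and a copy denotes the same term as its original. In this way, each step *fires* a trigger. A plan is *lean* if no trigger is fired more than twice and no term is denoted by more than two variables.

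**Lemma 2.** *For $\mathfrak m\in\{\mathfrak m_s,\mathfrak m_t\}$, the least measure of a proof of $\mathbf q$ in $\mathfrak D_{cq}$ equals the least cost of a plan for $\mathbf q$. This cost is attained by a lean plan.*

### 3.2 The Skolemized Deriver

The deriver $\mathfrak D_{sk}$ works on ground atoms. Its schema **(MP$_s$)** fires a trigger: from a Skolemized axiom and the atoms of a ground instance of its body, it derives one atom of the corresponding instance of the head.

A proof of $\mathbf q$ chooses a map $h$ from variables to ground terms and derives $h(\alpha)$ for every $\alpha\in\mathbf q$. It then conjoins these atoms by **(C$_s$)**, with one premise per atom of $\mathbf q$, and generalizes to $\mathbf q$ by **(E$_s$)**. These final steps are omitted when trivial. Their number $e(\mathbf q)\le2$ depends only on $\mathbf q$. The *domain size* $\mathfrak m_d$ of a proof is the number of ground terms in it [2].

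For type (v), an additional schema **(=)** takes an atom and an equality $t=a$, and replaces the arguments of the atom that equal $t$ by the constant $a$. We take this orientation, which is also assumed for the upper bound in [2, Section 4.3], as part of the definition.

An atom is *local* if its non-constant arguments are among some term and its parent.

**Lemma 3.** *Let $\mathcal K$ be a Horn-$\mathcal{ALCHOI}$ KB.*

1. *All atoms derivable in $\mathfrak D_{sk}$ are local. Without type (v), every derivable role atom links two constants, or a term and its parent.*
2. *The set of arguments of the ground atoms in a proof is closed under subterms.*
3. *For each of $\mathfrak m_s,\mathfrak m_t,\mathfrak m_d$, some optimal proof has pairwise distinct labels.*

A *setting* is one of the five pairs $(cq,\mathfrak m_s)$, $(cq,\mathfrak m_t)$, $(sk,\mathfrak m_s)$, $(sk,\mathfrak m_t)$, $(sk,\mathfrak m_d)$. In a given setting, $\mathrm{opt}$ is the least measure of a proof of $\mathbf q$. The following variant of [1, Lemma 5] lets us treat several settings at once.

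**Lemma 4.**

1. *If $\mathbf q$ has a proof of size $N$ in $\mathfrak D_{sk}$, then it has one of size and tree size at most $2N+1$ in $\mathfrak D_{cq}$.*
2. *If every proof of $\mathbf q$ in $\mathfrak D_{sk}$ has at least $N$ non-constant ground terms, then $\mathrm{opt}\ge N$ in every setting.*

## 4 The Complexity of Finding Good Proofs

An instance of $\mathsf{OP}_x(\mathcal L,\mathfrak m)$ consists of an $\mathcal L$-KB $\mathcal K$, a CQ $\mathbf q$ with $\mathcal K\models\mathbf q$, and a number $n\geq1$ in binary. The question is whether $\mathrm{opt}\le n$ in the setting $(x,\mathfrak m)$. We study its combined complexity. Our main result is the following.

**Theorem 5.** *Let $(x,\mathfrak m)$ be any of the five settings.*

1. *If DL-Lite$_R\subseteq\mathcal L\subseteq{}$DL-Lite$_{horn}$, then $\mathsf{OP}_x(\mathcal L,\mathfrak m)$ is NP-complete.*
2. *If $\mathcal L\subseteq{}$Horn-$\mathcal{ALCHI}$ contains $\mathcal{EL}$ or DL-Lite$_R^+$, then $\mathsf{OP}_x(\mathcal L,\mathfrak m)$ is PSpace-complete. For $x=sk$, this also holds with Horn-$\mathcal{ALCHOI}$ in place of Horn-$\mathcal{ALCHI}$.*

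Thus, for an extension of DL-Lite$_R$ by some of the types (ii)–(iv), the problem is PSpace-complete if (iv) is among them, and NP-complete otherwise.

We begin with the first part. With conjunctions, the least tree size can be exponential, so the polynomial bound of [1, Lemma 8] is no longer available. However, some optimal tree has a small representation.

**Lemma 6.** *For DL-Lite$_{horn}$, some proof of minimal tree size in $\mathfrak D_{sk}$ has size polynomial in $|\mathcal K|+|\mathbf q|$. Consequently, $\mathsf{OP}_x(\text{DL-Lite}_{horn},\mathfrak m)$ is in NP in every setting.*

NP-hardness for DL-Lite$_R$ is shown in [1, Theorem 9] for $\mathfrak m_s$ and $\mathfrak m_t$, and in [2, Theorem 9] for $\mathfrak m_d$. This proves Theorem 5(1).

According to [1, Theorem 10], proofs of minimal tree size for tree-shaped CQs over DL-Lite$_R$ can be computed in polynomial time. The algorithm there merges all anonymous successors for the same role. A query path can then enter such an element from one parent and leave it towards another, which need not correspond to a match in the Skolem terms. Adapting the reduction of Kikot, Kontchakov and Zakharyaschev [7], we find that the claim fails unless P = NP.

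**Theorem 7.** *$\mathsf{OP}_{sk}(\text{DL-Lite}_R,\mathfrak m_t)$ is NP-complete for tree-shaped CQs.*

We turn to the second part of Theorem 5. A proof within the bound $n$ may be exponentially large and may share subproofs freely. We store it on the forest of terms, where its correctness can be checked locally. The locality of $\mathfrak D_{sk}$ was already exploited in [2], and Lemma 2 provides it for $\mathfrak D_{cq}$. We then explore the forest with large subtrees last, an idea related to the algorithm for tree size in [4, Theorem 17].

**Theorem 8.** *In every setting, $\mathsf{OP}_x(\text{Horn-}\mathcal{ALCHI},\mathfrak m)$ is in PSpace. For $x=sk$, so is $\mathsf{OP}_x(\text{Horn-}\mathcal{ALCHOI},\mathfrak m)$.*

The case $(sk,\mathfrak m_t)$ of this theorem is already in [2]. For the lower bounds, we first note that type (iv) with inverse roles can run several automata down the forest. The query can then ask for a term where all of them accept.

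**Theorem 9.** *In every setting, $\mathsf{OP}_x(\text{DL-Lite}_R^+,\mathfrak m)$ is PSpace-hard.*

In $\mathcal{EL}$, the automata run independently and may each choose their own word. However, choosing the same word lets them share the remainder of the proof. Nesting this choice produces a large gap.

**Theorem 10.** *Fix $0<\varepsilon<1$ and a setting other than $(sk,\mathfrak m_t)$. For IQs over $\mathcal{EL}$ KBs with a single fact, it is PSpace-hard to distinguish $\mathrm{opt}\le n$ from $\mathrm{opt}>2^{|\mathcal T|^{1-\varepsilon}}n$.*

In the remaining setting, sharing is not rewarded. The difficulty has another source: the cost of an atom about $f(t)$ depends on the cost of the atom that created $f(t)$.

**Example 1.** Take the fact $X_k(a)$, the axiom $X_0\sqsubseteq Y_0$, and for $1\le i\le k$ the axioms
$$X_i\sqsubseteq\exists r.X_{i-1},\qquad \exists r.Y_{i-1}\sqsubseteq M_i,\qquad M_i\sqsubseteq\exists s.X_{i-1},\qquad \exists s.Y_{i-1}\sqsubseteq Y_i .$$
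The unique tree proof of $Y_i(t)$ uses $X_i(t)$ exactly $l_i$ times, where $l_0=1$ and $l_i=(1+l_{i-1})^2$. Hence $Y_k(a)$ requires doubly exponential tree size, contrary to the exponential bound in [2, Lemma 5].

We use this dependence to pass numbers from a term to its children, and thereby evaluate a quantified Boolean formula in the tree sizes themselves.

**Theorem 11.** *$\mathsf{OP}_{sk}(\mathcal{EL},\mathfrak m_t)$ is PSpace-hard, even for IQs over KBs with a single fact.*

Theorems 8–11 prove Theorem 5(2). They also show that the combined complexity bounds in [2, Theorem 10], namely NP for CQs and P for IQs, would imply NP = PSpace and P = PSpace, respectively. An approximate version of the claim for IQs does hold, in contrast to Theorem 10.

**Theorem 12.** *In the setting $(sk,\mathfrak m_t)$, given an $\mathcal{EL}$ KB, an entailed IQ, $n$, and $0<\varepsilon\le1$, one can distinguish $\mathrm{opt}\le n$ from $\mathrm{opt}>(1+\varepsilon)n$ in time polynomial in $|\mathcal K|$, $\log n$ and $1/\varepsilon$.*

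## 5 Conclusion

We have extended the NP-completeness theorem of [1] to an NP/PSpace dichotomy that is the same in all five settings. Our upper bounds use the normal form, and since normalization changes the measure of a proof, they do not automatically transfer to arbitrary axioms. Other open cases are number restrictions, nominals in $\mathfrak D_{cq}$, and the temporal queries of [1] over $\mathcal{EL}$.

## References

Theorem numbers refer to the arXiv versions.

[1] C. Alrabbaa, S. Borgwardt, P. Koopmann, A. Kovtunova. Finding good proofs for answers to conjunctive queries mediated by lightweight ontologies. *DL*, 2022. arXiv:2206.09758.

[2] C. Alrabbaa, S. Borgwardt, P. Koopmann, A. Kovtunova. Explaining ontology-mediated query answers using proofs over universal models. *RuleML+RR*, 2022. arXiv:2208.14381.

[3] C. Alrabbaa, F. Baader, S. Borgwardt, P. Koopmann, A. Kovtunova. Finding small proofs for description logic entailments: Theory and practice. *LPAR-23*, 2020.

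[4] C. Alrabbaa, F. Baader, S. Borgwardt, P. Koopmann, A. Kovtunova. Finding good proofs for description logic entailments using recursive quality measures. *CADE*, 2021. arXiv:2104.13138.

[5] A. Borgida, D. Calvanese, M. Rodriguez-Muro. Explanation in the DL-Lite family of description logics. *OTM*, 2008.

[6] F. Croce, M. Lenzerini. A framework for explaining query answers in DL-Lite. *EKAW*, 2018.

[7] S. Kikot, R. Kontchakov, M. Zakharyaschev. On (in)tractability of OBDA with OWL 2 QL. *DL*, 2011.

[8] D. E. Knuth. A generalization of Dijkstra's algorithm. *Information Processing Letters* 6(1), 1977.

[9] D. Kozen. Lower bounds for natural proof systems. *FOCS*, 1977.

[10] L. J. Stockmeyer, A. R. Meyer. Word problems requiring exponential time. *STOC*, 1973.

[11] L. Zhang, G. Naitzat, L.-H. Lim. Tropical geometry of deep neural networks. *ICML*, 2018.

## A Proof Details

### A.1 Derivation Structures

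**Proof of Lemma 2.** *From plans to proofs.* Conjoining $F$ takes $2|F|-1$ vertices. In (P3), one (C) step that uses the same vertex twice gives $\phi\cup\phi'$, and adding $F'$ takes $2|F'|$ vertices. Each step of a run takes one vertex and one axiom leaf. For $\mathfrak m_s$, these leaves are shared.

If a run yields $\psi$, we can make it end in exactly $\psi$. In each of its CQs, keep only the atoms that belong to $\psi$ or are matched later. The initial CQ is unchanged, and an atom disappears only in a step that matches it. Hence all steps remain instances of (MP). In (P2), we finish with (E) if $\sigma$ is non-empty.

In (P1), let $\phi(\vec y)$ be the result and let $\psi(\vec x)$ be the conjunction of the atoms of $\mathbf q$. Derive $\phi\land\psi\to\exists\vec x.\,\phi\land\psi$ by (T). Match it by the identity on $\vec y$ and the given homomorphism on $\vec x$, remove all of $\phi$, and add only the copy of $\psi$. This takes two vertices. In all cases, the measure of the proof is at most the cost of the plan.

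*From proofs to lean plans.* Let $\mathcal P$ be an optimal proof, unraveled into a tree if $\mathfrak m=\mathfrak m_t$. For each vertex $v$ labeled by a CQ, we inductively define a map $h_v$ from its variables to ground terms:

- Variables inherited from a premise keep their value.
- A variable introduced by (E) is sent to the constant it replaces.
- A variable introduced by applying a tautology gets the value of the term it copies.
- A variable introduced by applying an axiom is sent to the corresponding Skolem term.

Each application of an axiom thus fires a trigger. Let $F$, $\mathcal R$ and $D$ be the sets of facts, axioms and triggers of $\mathcal P$. Put
$$b=2|F|-1+|D|+|\mathcal R|\ \text{ for }\mathfrak m_s,\qquad b=2|F|-1+2|D|\ \text{ for }\mathfrak m_t .$$

Start from $F$, go through $\mathcal P$ in topological order, and fire each trigger when it first occurs. Identify variables with the terms they denote. By induction, once $v$ has been processed, the current CQ contains the $h_v$-image of its label. So we obtain a lean plan (P1) of cost $b+2$. It remains to treat the case $\mathfrak m(\mathcal P)\le b+1$.

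Suppose that $\mathcal P$ has $V$ vertices labeled by CQs, of which $l$ are leaves and $j$ are conclusions of (C). These vertices are used as premises $V-l+j$ times in total, and all but the sink are used at least once. Hence $j-(l-1)\ge0$ is the number of repeated uses. So $\mathcal P$ contains all the vertices counted by $b$: $|F|$ facts, $|F|-1$ conjunctions, $|D|$ applications of axioms, and their axiom leaves.

At most one further vertex is available. A use of (T) needs two, including the (MP) step. A repeated fact leaf also needs two, including the extra (C) step. Thus neither occurs, and there is at most one occurrence in total of the following: an (E) step, a second firing of a trigger, or a second use of a CQ vertex.

Suppose first that no CQ vertex is used twice, so these vertices form a tree. Rename variables so that each is introduced in one step and keeps its name afterwards. Replace the variables introduced by (E) by their constants again. Now perform all (MP) steps in topological order on the union of the leaves, adding whole heads and removing nothing. The result of this run contains all the modified labels. Each atom of a leaf either survives to the sink in $\mathcal P$ or is removed by a step that matches it. Hence the run is a plan (P2) of cost at most $\mathfrak m(\mathcal P)$. It is lean, since at most one firing is repeated.

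Finally, suppose that a vertex $v$ is used twice, so $\mathfrak m=\mathfrak m_s$. Apply the same construction to the subproof of $v$. Then apply it to the rest of $\mathcal P$, regarding the two uses of $v$ as leaves with disjoint variables. This gives a plan (P3) of cost at most $\mathfrak m(\mathcal P)$. Each trigger is fired once, so each term is denoted by at most one created variable and its copy. ∎

**Proof of Lemma 3.** The first two claims follow by induction on inferences. A new term $f(t)$ is introduced only from a premise with argument $t$, role inclusions keep the arguments, and (=) replaces arguments by constants.

For the third claim, choose for each label a vertex of least tree size. Redirect all premises to the chosen vertices and discard what is no longer needed. The old tree sizes strictly increase along the new edges, so the result is acyclic. No measure increases. ∎

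**Proof of Lemma 4.** For the first claim, start from the facts $F$ of the given proof and fire its $d$ triggers in order. This is a plan (P1) with $|F|+d\le N$, so its cost is at most $2N+1$.

For the second claim, each non-constant term in $\mathfrak D_{sk}$ is introduced by its own inference, so all three measures are at least $N$. Given a plan with $d$ steps, replace its variables by the terms they denote. The resulting atoms give a proof in $\mathfrak D_{sk}$ with at most $d$ non-constant terms. Hence $d\ge N$, and Lemma 2 applies. ∎

### A.2 The NP Cases

**Proof of Lemma 6.** Take a proof of minimal tree size with distinct labels, and let $h$ be its match of $\mathbf q$. Let $U$ consist of the constants and all subterms of values of $h$.

For types (i)–(iii), if a conclusion has an argument in $U$, then so does each atom among its premises. For existential axioms, this holds because $U$ is closed under subterms. By Lemma 3, every term of the proof therefore lies in $U$ or is a child of a term in $U$. It suffices to bound $|U|$.

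*Shifting.* Let $t=f_\rho(s)$ and $t'=f_\rho(s')$ with $t\prec t'$. Consider a tree proof of an atom $\alpha$ that has an argument $\succeq t'$. We claim that replacing the subterm $s'$ by $s$ in $\alpha$ gives an atom with a strictly smaller tree proof.

Starting from the root, cut each branch at the first inference that fires $(\rho,s')$. Any other inference whose conclusion has an argument $\succeq t'$ has such an argument in each atom among its premises. Hence every branch leading to a fact is cut, and all arguments in the part containing the root are $\succeq t'$ or equal to $s'$. Replacing the subterm $s'$ by $s$ preserves the inferences in this part.

The atom premise of a cut inference has the argument $s'\succeq t$, so its subproof contains a firing of $(\rho,s)$. Use the premise of that firing, with its strictly smaller subproof, instead. This proves the claim.

*Counting.* In the forest $U$, mark the constants, the values of $h$, and the terms with at least two children. At most $|\mathcal K|+2|\mathbf q|$ terms are marked. The unmarked terms form chains, each ending in the parent of a different marked term.

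Suppose that a chain has more than $|\mathcal T|$ terms. Then it contains terms $t\prec t'$ as above. At least one value of $h$ is $\succeq t$, and all such values are $\succ t'$. By Lemma 3, an atom of $h(\mathbf q)$ with one such argument has only such arguments. Shifting these values gives a match of smaller tree size, a contradiction. Hence $|U|\le(|\mathcal K|+2|\mathbf q|)(|\mathcal T|+1)$.

*Membership in NP.* It follows that the least size and the least domain size in $\mathfrak D_{sk}$ are also polynomial. So for all three measures, some optimal proof has polynomially many vertices and terms. We guess it and compute its measure, with tree sizes in binary. For $\mathfrak D_{cq}$, the optimum is polynomial by Lemma 4, and we guess a plan. ∎

**Proof of Theorem 7.** Membership follows from Lemma 6. For hardness, let $c_1,\dots,c_m$ be clauses over $p_1,\dots,p_k$. Take the fact $A_0(a)$ and, for $1\le i\le k$, $b\in\{0,1\}$ and $1\le j\le m$, the axioms
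$$A_{i-1}\sqsubseteq\exists P_{i,b},\qquad \exists P_{i,b}^-\sqsubseteq A_i,\qquad P_{i,b}\sqsubseteq S^-,$$
$$C_j\sqsubseteq\exists T_j,\qquad \exists T_j^-\sqsubseteq C_j,\qquad T_j\sqsubseteq S.$$
Add $\exists P_{i,b}^-\sqsubseteq C_j$ whenever setting $p_i=b$ satisfies $c_j$. The Boolean query
$$A_k(y)\land\bigwedge_{j=1}^m\big(S(y,z_{j,1})\land S(z_{j,1},z_{j,2})\land\dots\land S(z_{j,k-1},z_{j,k})\land C_j(z_{j,k})\big)$$
is tree-shaped.

The terms satisfying $A_k$ correspond to the truth assignments. An $S$-path of length $k$ from such a term moves towards $a$. Either it reaches $a$, where no $C_j$ holds, or it turns into a $T_j$-chain and stays there. On that chain, $C_j$ is the only concept name. A $T_j$-chain is available exactly if the assignment satisfies $c_j$. So the query has a match iff the clauses are satisfiable.

The terms of a match have depth at most $2k$. Each matched atom is derived by a chain of at most $4k$ inferences, and thus has tree size at most $8k+1$. The whole proof has tree size at most $n=2+(1+m(k+1))(8k+1)$.

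To guarantee entailment, we pad as in [1]. Add the facts $S(a',a')$, $E_0(a')$ and all $C_j(a')$, and the axioms $E_0\sqsubseteq E_1,\dots,E_{n-1}\sqsubseteq E_n,E_n\sqsubseteq A_k$. Now the query is entailed. Every new match sends $y$ to $a'$ and needs tree size above $n$. So $\mathrm{opt}\le n$ iff the clauses are satisfiable. ∎

### A.3 Membership in PSpace

Let $p$ be polynomial in the input size. A *certificate* consists of:

- a global string $\gamma$ of length at most $p$;
- a set $\Delta$ of at most $2^p$ ground terms that contains the constants and is closed under subterms;
- a label of length at most $p$ for each term in $\Delta$, which includes the outermost symbol of that term.

We allow two kinds of conditions. A *local test* is a polynomial-time test that must succeed at each $t\in\Delta$. It sees the input, $\gamma$, and the labeled part of $\Delta$ within a fixed distance of $t$. A *sum condition* requires that the numbers in a given field of the labels add up to a number given in $\gamma$.

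**Lemma 13.** *The existence of a certificate that satisfies a local test and polynomially many sum conditions is decidable in PSpace.*

*Proof.* Let $\lambda_0$ be the labeling. Let $\lambda_{j+1}(t)$ list the $\lambda_j$-labels of $t$, its parent, and its at most $|\mathcal T|$ children, with blanks for absent terms. For fixed $d$, the labels $\lambda_d(t)$ have polynomial length and determine the neighborhood of radius $d$. Their consistency can be checked by comparing each term with its children. So we may assume that the test sees only a term and its children.

Guess $\gamma$ and the labels of the constants, and put these labels on a list. Repeatedly remove a label, update the sums, guess the labels of its children, run the test, and add the children to the list. Reject if a test fails, if more than $2^p$ labels are processed, or if the list has more than $|\mathcal K|+|\mathcal T|(p+1)$ entries. Accept if the list becomes empty and the sums are correct. This takes polynomial space, and every accepting computation describes a certificate.

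Conversely, traverse a certificate depth-first, always visiting a child with a largest subtree last. An ancestor of the current term has children on the list only if the traversal went into a child other than its last. Each such move at least halves the size of the subtree, so there are at most $p$ such ancestors. Hence the list stays within its bound. The claim follows by Savitch's theorem. ∎

Call a term *shallow* if it has depth at most 1. There are polynomially many shallow terms, and we keep a copy of their labels in $\gamma$.

The string $\gamma$ can also refer to polynomially many other terms by *pebbles*. A pebble is a bit in the labels whose sum is required to be 1. A local test ensures that distinct pebbles lie on distinct non-shallow terms. If $\gamma$ makes a claim about a local atom with a pebbled argument, the test at that argument verifies it.

**Proof of Theorem 8.** We describe certificates for both derivers and apply Lemma 13.

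*The Skolemized deriver.* The certificate describes a set $\mathcal R\subseteq\mathcal T$ and a set $\mathcal S$ of local atoms, each with a *rank* in binary. The string $\gamma$ contains $\mathcal R$ and the atoms whose arguments are all shallow. Every other atom is stored at its deepest argument $t$. Its arguments are among $t$, the parent of $t$ and the constants, so labels have polynomial length. We require the following.

1. Each atom of $\mathcal S$ is a fact of $\mathcal A$ with rank 1, or follows by one inference from $\mathcal R$ and atoms of $\mathcal S$ of smaller rank. For $\mathfrak m_t$, its rank must then be 1 plus the sum of the ranks of the premises, where axioms have rank 1.
2. We have $h(\mathbf q)\subseteq\mathcal S$ for a map $h$ given in $\gamma$ by shallow terms and pebbles.
3. For $\mathfrak m_s$, we have $|\mathcal S|+|\mathcal R|+e(\mathbf q)\le n$. For $\mathfrak m_t$, we have $e(\mathbf q)+\sum_{\alpha\in\mathbf q}\mathrm{rank}(h(\alpha))\le n$. For $\mathfrak m_d$, the string $\gamma$ lists a set of constants that includes those in $\mathcal S$, and these together with the non-constant terms of $\Delta$ number at most $n$.

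Consider Condition 1 for an atom stored at a non-shallow term $t$. If the inference uses an existential axiom, its atom premise contains the parent of $t$, which is not a constant. In all other cases, including (=), some premise contains $t$, and every non-constant argument of the premises occurs in that premise. Since the atoms are local, the premises involve only constants and terms within distance 2 of $t$. So a local test suffices.

For each of the polynomially many atoms with only shallow arguments, $\gamma$ lists an inference and the ranks of its premises, using pebbles. Condition 2 is handled in the same way. Condition 3 needs only sums and local tests.

A certificate gives a proof of measure at most $n$: choose a justification for each atom and discard what is not needed for $\mathbf q$. The ranks ensure acyclicity. Conversely, a proof of measure at most $n$ with distinct labels gives a certificate by Lemma 3. As ranks we take tree sizes for $\mathfrak m_t$, and otherwise the number of vertices on a longest path from a leaf. Then $|\Delta|\le n+|\mathcal K|$, and all ranks have polynomially many bits.

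*The CQ deriver.* By Lemma 2, we look for a lean plan of cost at most $n$. Name the variables denoting $t$ by $(t,1)$ and $(t,2)$. In (P3), we may assume that $\phi$ uses index 1 and $\phi'$ uses index 2.

Store each step at the first term of its trigger, together with its run, its position in that run, its axiom, its match, and the variable it creates. Role atoms link only constants or neighboring terms. Hence polynomially many triggers can be fired at a term, each at most twice, and labels have polynomial length. In (P3), store each atom of $\phi$ at a deepest term denoted by its arguments. The string $\gamma$ contains the form of the plan, $F$, $F'$, a set of permitted axioms, and the image of $\mathbf q$, given by shallow terms and pebbles with indices. We require the following.

1. Each step uses a permitted axiom. Each atom that it matches lies in the initial CQ of its run, or is added by a step of that run with a smaller position.
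2. A variable created by $\rho$ at $t$ has the form $(f_\rho(t),i)$. No variable is created twice, and no variable of $\phi'$ is created by a step.
3. The image of $\mathbf q$ lies in the last result. In (P2) and (P3), distinct variables of $\mathbf q$ are not sent to the same variable. In (P3), none is sent to a constant, and $\phi$ lies in the first result.
4. In (P2) and (P3), each atom of the initial CQ of a run is matched in that run or belongs to the CQ that the run must yield.
5. The cost, counting all permitted axioms, is at most $n$.

An atom containing $(t,i)$ can be added or matched only by steps stored within distance 1 of $t$. An atom over constants can be added or matched only by steps stored at shallow terms, which are visible in $\gamma$. Thus Conditions 1–4 are local tests, and Condition 5 needs one sum.

A lean plan of cost at most $n$ gives such a certificate with $|\Delta|\le n+|\mathcal K|$. Conversely, sort the steps of each run in a certificate by position, breaking ties arbitrarily. By Conditions 1 and 2, every step is applicable and every created variable is fresh. By Conditions 3–5, we obtain a plan of cost at most $n$. ∎

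### A.4 Hardness for PSpace

The next two proofs reduce from the PSpace-complete problem of whether deterministic finite automata $M_1,\dots,M_k$ over an alphabet $\Sigma$ accept a common word [9]. We may assume that $k\ge2$, that the state sets are disjoint, that each automaton accepts some word, and that the input length $s$ is sufficiently large. By the product construction, a shortest common word has length less than $2^s$. Let $\Gamma=\Sigma\cup\{\#\}$ for a new letter $\#$.

**Proof of Theorem 9.** Let $L=4s$. For $1\le i\le L$, construct a nondeterministic automaton $M_i'$ that accepts the words of $M_{\min(i,k)}$ and the words $\#^j$ for which $j$ is a positive multiple of the $i$-th prime. These automata have polynomial size, and we make their state sets disjoint.

The facts are $X(a)$ and $Z_p(a)$ for all initial states $p$. The axioms are:

- $X\sqsubseteq\exists r_c$ and $\exists r_c^-\sqsubseteq X$, for $c\in\Gamma$;
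- $\exists r_c^-.Z_p\sqsubseteq Z_{p'}$, for each transition $p\xrightarrow{c}p'$;
- $Z_p\sqsubseteq G_i$, for each final state $p$ of $M_i'$.

Ground terms correspond to words over $\Gamma$, and $G_i(u)$ is derivable iff $M_i'$ accepts $u$. The query $\exists x.\bigwedge_{i=1}^L G_i(x)$ is entailed, since all $M_i'$ accept a common power of $\#$.

Suppose that the $M_i$ accept a common word of length $d<2^s$. The role atom leading to depth $j$ has tree size $4j-1$. Along an accepting run, the state atom at depth $d$ therefore has tree size $1+\sum_{j=1}^d(4j+1)=2d^2+3d+1$. So each $G_i$-atom has tree size at most $3(d+1)^2$, and the query has a proof in $\mathfrak D_{sk}$ whose three measures are at most $N=3L4^s+2$. By Lemma 4, $\mathrm{opt}\le n:=2N+1$ in every setting.

Otherwise, every word accepted by all $M_i'$ has length at least the product of the first $L$ primes. Lemmas 3 and 4 then give $\mathrm{opt}\ge2^L>n$. ∎

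**Proof of Theorem 10.** Let $L$ be a parameter. Take the fact $X(a)$ and the axioms $X\sqsubseteq G_0$ and $X\sqsubseteq\exists r_c.X$ for $c\in\Gamma$. For $1\le j\le L$, add:

- $\exists r_\#.G_{j-1}\sqsubseteq Z_{j,p}$, for each final state $p$;
- $\exists r_c.Z_{j,p'}\sqsubseteq Z_{j,p}$, for each transition $p\xrightarrow{c}p'$;
- $Z_{j,p_1}\sqcap\dots\sqcap Z_{j,p_k}\sqsubseteq G_j$, where $p_i$ is the initial state of $M_i$.

The last axiom is split into $k-1$ binary conjunctions using fresh names. Again, ground terms correspond to words over $\Gamma$. Each $M_i$ accepts some word, so by induction every $G_j$ holds at every term. In particular, the query $G_L(a)$ is entailed.

Suppose that $u$ is a common word with $|u|<2^s$. Then the query can be proved on the prefixes of $(u\#)^L$. Each of the at most $L2^s$ edges of this path contributes one role atom, one $X$-atom and $k$ state atoms. We also need $X(a)$, one $G_0$-atom and $L(k-1)$ results of conjunctions. These are at most $3kL2^s$ atoms. Including axioms, the size is at most $N=6kL2^s$, which also bounds the domain size. By Lemma 4, $\mathrm{opt}\le n:=2N+1$ in the four settings under consideration.

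Suppose now that there is no common word. If a proof in $\mathfrak D_{sk}$ contains $G_j(v)$ with $j\ge1$, then for each $i$ it contains $G_{j-1}(vu_i\#)$ for some word $u_i$ accepted by $M_i$. Two of these words differ, and then neither of the corresponding words $vu_i\#$ is a prefix of the other. By induction, the proof contains $G_0$-atoms on $2^L$ distinct non-constant terms. Lemma 4 gives $\mathrm{opt}\ge2^L$.

Choose an integer $\kappa\ge2$ with $(\kappa+2)(1-\varepsilon)<\kappa$, and put $L=s^\kappa$. For large $s$, we have $|\mathcal T|\le s^{\kappa+2}$ and $\log n=O(s)$. Hence $2^L>2^{|\mathcal T|^{1-\varepsilon}}n$. ∎

For the last two proofs, define the *weight* of a proof in $\mathfrak D_{sk}$ as its tree size plus 2. Let $w(\alpha)$ be the least weight of a proof of the atom $\alpha$. Taking the axiom leaf into account, weights obey three rules:

- a fact has weight 3;
- an inference with one atom premise adds 2 to its weight;
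- an inference with two atom premises adds their weights.

**Proof of Theorem 11.** We reduce from the truth of a formula $\Phi=Q_1p_1\dots Q_kp_k.\,\varphi$, with $k\ge1$ and $\varphi$ in 3-CNF, which is PSpace-complete [10].

*Step 1: assignments as weights.* The only fact is $X_0(a)$. For $0\le i\le k$, take the axioms
$$X_i\sqsubseteq U_i,\qquad U_i\sqsubseteq V_i,\qquad X_i\sqcap U_i\sqsubseteq Y_{i,0},\qquad X_i\sqcap V_i\sqsubseteq Y_{i,1}.$$
For $i<k$ and $b\in\{0,1\}$, add $Y_{i,b}\sqsubseteq\exists r_b.X_{i+1}$. These are the only existential axioms. They generate a binary tree of terms $t_u$, one for each bit string $u$ of length at most $k$.

If $X_i(t_u)$ has weight $\omega$, then $U_i$, $V_i$ and $Y_{i,b}$ have weights $\omega+2$, $\omega+4$ and $2\omega+2+2b$ at $t_u$. Both $X_{i+1}(t_{ub})$ and $r_b(t_u,t_{ub})$ then have weight $2\omega+4+2b$. Writing $[u]$ for the binary value of $u$, we obtain
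$$w(X_i(t_u))=o_i+2[u]\quad\text{for }|u|=i,\qquad\text{where } o_0=3,\ \ o_{i+1}=2o_i+4 .$$
Note that $o_k$ is even.

*Step 2: a circuit for $\varphi$.* For $|u|=k$, put $z=o_k/2+[u]$. We build a circuit of polynomial size with inputs $1$ and $z$ and binary gates $+$, $-$ and $\min$. Constants and multiples by constants are obtained by doubling and adding. The circuit computes $y_0=z-o_k/2$ and, for $1\le i\le k$,
$$b_i=\min(y_{i-1},2^{k-i})-\min(y_{i-1},2^{k-i}-1),\qquad y_i=y_{i-1}-2^{k-i}b_i .$$
Then $b_i$ is the $i$-th bit of $u$, and $y_i=[u]\bmod 2^{k-i}$. For each clause, take the minimum of the values $1-b_i$ for its literals $p_i$ and $b_i$ for its literals $\neg p_i$. The output is the sum of these minima, which is the number of clauses that $u$ violates.

For every gate $g$, the sum $\sum_{|u|=k}g(u)$ is computable in polynomial time. This is clear for the inputs, and follows by linearity for $+$ and $-$. A min-gate either depends on at most three bits of $u$, or is the minimum of some $y_i$ and a constant. In the latter case, $y_i$ takes each value in $\{0,\dots,2^{k-i}-1\}$ equally often, and the sum has a closed form.

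*Step 3: simulating the circuit.* Weights can be added and minimized, but not subtracted. We therefore represent numbers as differences, as is done for neural networks in [11]. A pair $(P,N)$ of concept names *represents* $d$ at $t$ if both atoms are derivable and
$$w(P(t))-w(N(t))=2d .$$
At a leaf $t_u$, the pair $(V_k,U_k)$ represents $1$, and $(Y_{k,0},U_k)$ represents $z$. Suppose that $(P_1,N_1)$ and $(P_2,N_2)$ represent $d_1$ and $d_2$. The following axioms make a fresh pair $(P,N)$ represent the indicated value.

| Value | Axioms for $P$ | Axiom for $N$ |
|---|---|---|
| $d_1+d_2$ | $P_1\sqcap P_2\sqsubseteq P$ | $N_1\sqcap N_2\sqsubseteq N$ |
| $d_1-d_2$ | $P_1\sqcap N_2\sqsubseteq P$ | $N_1\sqcap P_2\sqsubseteq N$ |
| $\min(d_1,d_2)$ | $P_1\sqcap N_2\sqsubseteq P$, $\ N_1\sqcap P_2\sqsubseteq P$ | $N_1\sqcap N_2\sqsubseteq N$ |

In the last row, the two ways of deriving $P(t)$ have weights $w(N(t))+2d_1$ and $w(N(t))+2d_2$. If an axiom would have the same name in both conjuncts, replace one occurrence by a fresh name with the same defining axioms. This keeps the two premises distinct and preserves all weights.

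Translate the circuit gate by gate. For each gate $g$ with pair $(P,N)$, the sums of $w(N(t_u))$ and of $w(P(t_u))$ over all leaves are computable in polynomial time. For the inputs, this follows from Step 1. For other gates, the first sum is the sum of two earlier ones, and the second exceeds it by $2\sum_u g(u)$. The largest weight at most doubles with each gate, so all numbers have polynomial length.

*Step 4: the quantifiers.* Let $(P^k,N^k)$ be the pair of the output gate. For $i=k-1,\dots,0$ and $b\in\{0,1\}$, add
$$\exists r_b.P^{i+1}\sqsubseteq P^{i,b},\qquad \exists r_b.N^{i+1}\sqsubseteq N^{i,b}.$$
Both inferences add the weight of the same role atom. So $(P^{i,b},N^{i,b})$ represents at $t_u$ what $(P^{i+1},N^{i+1})$ represents at $t_{ub}$. Combine the pairs for $b=0,1$ into $(P^i,N^i)$, using the sum if $Q_{i+1}=\forall$ and the minimum if $Q_{i+1}=\exists$.

By induction, for $|u|=i$ the pair $(P^i,N^i)$ represents a non-negative number at $t_u$. This number is zero iff $Q_{i+1}p_{i+1}\dots Q_kp_k.\,\varphi$ is true under $u$. Moreover, $W:=w(N^0(a))$ satisfies
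$$W=\sum_{i=1}^k\ \sum_{|u|=i}\big(o_i+2[u]\big)\ +\ \sum_{|u|=k}w(N^k(t_u)),$$
so it is computable in polynomial time by Step 3. The query $P^0(a)$ is always entailed, and it has a proof of tree size at most $W-2$ iff $\Phi$ is true. ∎

### A.5 Approximation

**Proof of Theorem 12.** We use the standard technique of rounding to a geometric scale. First we bound the number of roundings along a branch. Suppose that $\mathrm{opt}\le n$, and take a tree proof of minimal tree size. All of its subproofs are minimal as well.

*Depth of terms.* The shifting argument from Lemma 6 also applies to unary atoms in $\mathcal{EL}$. Indeed, if (iv) derives an atom about a non-constant term, then its premises concern only this term and one of its children. Hence the subproof of an atom $C(f(s))$ cannot contain an atom $C(f(s'))$ with $f(s)\prec f(s')$. Since the goal is about a constant, every term of the proof has a branch that passes through unary atoms on all its subterms, in order. So all terms have depth at most $|\mathcal T|^2$.

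*Existential inferences on a branch.* Follow a branch from a fact to the root, and track the deepest argument of the current atom. An existential inference moves from a term to a child. An inference with (iv) moves back to the parent, or between constants. All other inferences stay at the same term.

Call an existential inference with premise $A(t)$ a *turn* if the next move goes back to $t$. Both atom premises of that next move have $A(t)$ in their subproofs, so its conclusion has weight at least $2w(A(t))$. Weights increase along the branch, so there are at most $\log_2(n+2)$ turns. Every maximal sequence of moves to children has length at most $|\mathcal T|^2$ and ends in a turn. Thus a branch has at most $L=|\mathcal T|^2\lceil\log_2(n+2)\rceil$ existential inferences.

*Rounding.* Choose the least $\beta\ge1$ with $(1+2^{1-\beta})^L\le1+\varepsilon/3$. After each existential inference, round the weight up to an integer with at most $\beta$ significant binary digits. Treat all weights above $(1+\varepsilon)n+2$ as infinite. There are only polynomially many finite rounded values.

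Let $w'(\alpha)\ge w(\alpha)$ be the least modified weight of a proof of $\alpha$. If $\mathrm{opt}\le n$, then
$$w'(\mathbf q)\le(1+\varepsilon/3)(n+2)\le(1+\varepsilon)n+2 .$$
If $\mathrm{opt}>(1+\varepsilon)n$, then $w'(\mathbf q)$ is infinite. It remains to compute $w'(\mathbf q)$.

*Computation.* Let $u=f_\rho(t)$. A proof of $C(u)$ depends on terms outside the subtree of $u$ only through firings of $(\rho,t)$. So $w'(C(u))$ is a function $W(C,\rho,\omega)$ of $C$, $\rho$ and the rounded weight $\omega$ of the cheapest such firing. This function is monotone in $\omega$. The values at $u$ are the least ones generated as follows.

- The concept name in the head of $\rho$ gets $\omega$.
- An axiom $A\sqsubseteq C$ adds 2, and a conjunction adds two weights.
- Axioms $\rho'=(A\sqsubseteq\exists r.A')$ and $\exists r.C'\sqsubseteq C$ give $C$ the weight $\omega'+W(C',\rho',\omega')$, where $\omega'$ is $w'(A(u))+2$ rounded up.

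In the last case $\omega'>\omega$, so we can fill the table $W$ in order of decreasing $\omega$. For fixed $\rho$ and $\omega$, we have polynomially many operations, each monotone and at least as large as its arguments. Knuth's generalization of Dijkstra's algorithm [8] computes the least values of such a system in polynomial time.

One more application handles the constants. Here facts have weight 3, the second and third items above apply unchanged, and (iv) can also be used along role facts of $\mathcal A$. This gives $w'(\mathbf q)$. ∎
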